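\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts,hyperref}

\title{Covering compact metric spaces by a maximality argument}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{abstract}
  We give a short proof of the bound of Rolfes and Vallentin for the
  covering number of a compact metric space, with the same hypotheses
  and the same constant. A largest set of centers satisfying one
  integral inequality is shown to be a covering. The tools are the
  triangle inequality and Fubini's theorem.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X,d)$ be a compact metric space, and write
$B(x,r) = \{y \in X : d(x,y) \leq r\}$ for its closed balls. For
$r > 0$, the \emph{covering number} $\mathcal{N}(X,r)$ is the least
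cardinality of a set $Y \subseteq X$ with
$\bigcup_{y \in Y} B(y,r) = X$.

Suppose that $\omega$ is a Borel probability measure on $X$ such that
\begin{enumerate}
\item[(a)] for each $s \geq 0$, all balls of radius $s$ have the same
  measure, denoted by $\omega_s$;
\item[(b)] $\omega_s > 0$ whenever $s > 0$.
\end{enumerate}
The following estimate is due to Rolfes and Vallentin
\cite[Theorem~1.1]{RV}.

\begin{theorem}
\label{thm:main}
If $(X,d)$ is a compact metric space and $\omega$ is a Borel
probability measure on $X$ with properties (a) and (b), then for
$0 < \varepsilon < r/2$,
\[
\frac{1}{\omega_r} \leq \mathcal{N}(X,r) \leq
\frac{1}{\omega_{r-\varepsilon}}
\left(\ln\left(\frac{\omega_{r-\varepsilon}}{\omega_\varepsilon}\right)+1\right).
\]
\end{theorem}

The lower bound holds because the measures of the balls in a covering
add up to at least $1$. The upper bound is proved in
Section~\ref{sec:proof}. Our model is the classical argument that a
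maximal packing becomes a covering when its radii are doubled. We
replace the packing condition by an inequality between the number of
balls and the measure they leave uncovered. Section~\ref{sec:applications}
recovers the geometric consequences drawn in \cite{RV}.

Three earlier approaches should be compared with this one. The proof
in \cite{RV} follows Chv\'atal's analysis \cite{Chvatal} of the greedy
algorithm for \textsc{set cover}. It shows by a continuity argument
that a greedy choice exists, then that the algorithm stops, and then
it builds a solution of a dual linear program, whose feasibility is
checked by following every ball through every iteration. We keep track
of a single number, the total uncovered measure, and we need only a
center which does at least as well as the average. The continuity
argument, the separate proof of termination and the dual solution all
disappear.

Nasz\'odi \cite{Naszodi} passes to a finite net and applies the
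theorem of Lov\'asz \cite{Lovasz} and Stein \cite{Stein}. The net has
a cost: with the same logarithm, the factor in front is
$1/\omega_{r-2\varepsilon}$ in place of $1/\omega_{r-\varepsilon}$.

The oldest approach is that of Rogers \cite{Rogers} (see also
\cite[Section~4.1]{Flavors}): place $m$ balls at random and fill the
gaps by means of a maximal packing. In the present setting it gives
$\mathcal{N}(X,r) \leq m + (1-\omega_{r-\varepsilon})^m/\omega_\varepsilon$.
Theorem~\ref{thm:main} can be deduced from this by optimizing $m$ and
then removing the loss caused by $m$ being an integer, for instance by
averaging over a Poisson distributed $m$. The proof below has one
stage instead of two. It needs no random sample and no packing, and
there is no parameter to optimize or to round.

Its ingredients are known. The averaging step is the usual one in the
analysis of greedy covers \cite{Johnson,Lovasz,Stein}. For finite
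groups, Bollob\'as, Janson and Riordan \cite[Section~3]{BJR} apply it
to the total number of uncovered points, in two stages and with a
rounding term. The observation that an uncovered point provides a gain
of $\omega_\varepsilon$ is used in \cite[Lemma~2.2]{RV} and goes back
in essence to Rogers. Counting steps by integrating the reciprocal of
the gain per step is a device of Karp, Upfal and Wigderson \cite{KUW}.
It is also known as variable drift, after Mitavskiy, Rowe and Cannings
and after Johannsen; see \cite[Section~3.2]{Lengler}, where formula
(21) contains our integral as a special case. The contribution of this
note is to combine these ideas in one extremal choice which gives
exactly the constant of Theorem~\ref{thm:main}. None of the cited
results is assumed in the proof.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Put $\alpha = \omega_{r-\varepsilon}$, $\beta = \omega_\varepsilon$
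and $h(t) = \max\{\alpha t, \beta\}$. Since
$0 < \varepsilon < r-\varepsilon$, we have $0 < \beta \leq \alpha$,
and the claimed upper bound is
\begin{equation}
\label{eq:total}
\frac{1}{\alpha}\left(1 + \ln\frac{\alpha}{\beta}\right)
= \int_0^{\beta/\alpha} \frac{dt}{\beta}
 + \int_{\beta/\alpha}^1 \frac{dt}{\alpha t}
= \int_0^1 \frac{dt}{h(t)}.
\end{equation}

For a finite set $Y \subseteq X$ let
$U_Y = X \setminus \bigcup_{y \in Y} B(y,r-\varepsilon)$. Choose $Y$
of largest cardinality subject to
\begin{equation}
\label{eq:choice}
|Y| \leq \int_{\omega(U_Y)}^1 \frac{dt}{h(t)}.
\end{equation}
This is possible because the empty set satisfies \eqref{eq:choice} and
the right-hand side never exceeds \eqref{eq:total}. It suffices to
show that the balls $B(y,r)$, $y \in Y$, cover $X$.

Suppose that they miss a point $z$. Write $u = \omega(U_Y)$ and
\[
f(x) = \omega\bigl(U_Y \cap B(x,r-\varepsilon)\bigr) \qquad (x \in X).
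\]
The ball $B(z,\varepsilon)$ lies in $U_Y$ by the triangle inequality,
and it lies in $B(z,r-\varepsilon)$. So $f(z) \geq \beta$. By Fubini's
theorem\footnote{The set $\{(x,v) : d(x,v) \leq r-\varepsilon\}$ is
  closed in $X \times X$. As $X$ is separable, it is measurable for
  the product $\sigma$-algebra.} and the symmetry of $d$, the mean of
$f$ is
\[
\int_X f(x)\, d\omega(x)
= \int_{U_Y} \omega\bigl(B(v,r-\varepsilon)\bigr)\, d\omega(v)
= \alpha u,
\]
so $f$ also takes a value which is at least $\alpha u$. Hence
$f(x) \geq h(u)$ for some $x \in X$, and $x \notin Y$ because $f$
vanishes on $Y$.

Adding $x$ to $Y$ lowers $\omega(U_Y)$ from $u$ to $u - f(x)$. The
left-hand side of \eqref{eq:choice} grows by $1$ and, as $h$ is
nondecreasing, the right-hand side grows by
\[
\int_{u-f(x)}^{u} \frac{dt}{h(t)} \geq \frac{f(x)}{h(u)} \geq 1.
\]
Thus $Y \cup \{x\}$ satisfies \eqref{eq:choice}, contrary to the
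choice of $Y$. \qed

\section{Applications of Theorem~\ref{thm:main}}
\label{sec:applications}

The bounds in this section are not new. We include them to show that
the shorter proof has the same reach as the original one.

\subsection{Covering the sphere}

Let $X = S^n$, with the angular distance and the uniform probability
measure, and let $0 < r < \pi/2$. B\"or\"oczky and Wintsche \cite{BW}
showed that
\begin{equation}
\label{eq:bw}
\omega_{ts} \leq t^n \omega_s \qquad \text{for } 0 < s < ts < \pi/2.
\end{equation}
As in \cite{RV}, take $\varepsilon = r/(\mu n+1)$ with $\mu > 1$. Then
\eqref{eq:bw} gives
\[
\frac{\omega_r}{\omega_{r-\varepsilon}}
\leq \left(1 + \frac{1}{\mu n}\right)^n \leq e^{1/\mu}
\qquad \text{and} \qquad
\frac{\omega_{r-\varepsilon}}{\omega_\varepsilon} \leq (\mu n)^n,
\]
and Theorem~\ref{thm:main} bounds the density
$\omega_r\, \mathcal{N}(S^n,r)$ as follows.

\begin{corollary}
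For $0 < r < \pi/2$ and $\mu > 1$, the sphere $S^n$ has a covering by
caps of radius $r$ with density at most
$e^{1/\mu}(n \ln(\mu n) + 1)$. For $\mu = \ln n$ and $n \to \infty$
this is $n \ln n + n \ln\ln n + n + o(n)$.
\end{corollary}

\subsection{Covering Euclidean space}

On the flat torus $\mathbb{T}^n = \R^n/\mathbb{Z}^n$ the measure
$\omega_s$ is proportional to $s^n$ for $s < 1/2$. So the same
computation applies with $r < 1/2$, and the resulting covering lifts
to a periodic covering of $\R^n$ of equal density.

\begin{corollary}
For $\mu > 1$, the space $\R^n$ has a covering by congruent balls with
density at most $e^{1/\mu}(n \ln(\mu n) + 1)$.
\end{corollary}

\subsection{More general coverings}

In Section~\ref{sec:proof} only lower bounds on the measures of balls
matter. Without (a), the number \eqref{eq:total} still bounds
$\mathcal{N}(X,r)$ provided that $0 < \beta \leq \alpha$ and that all
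balls of radius $r-\varepsilon$ and $\varepsilon$ have measure at
least $\alpha$ and $\beta$, respectively. The proof also shows that,
as long as $Y$ is not a covering, adding a maximizer of $f$ preserves
\eqref{eq:choice}. Hence \eqref{eq:total} bounds the number of steps
of the greedy algorithm in \cite{RV} as well.

Finally, balls can be replaced by translates of other sets.

\begin{theorem}
Let $A, D, K \subseteq \R^n$ be bounded measurable sets such that
$\vol D > 0$, some translate of $D$ lies in $A$, and
$A - D \subseteq K$. Then $\R^n$ has a covering by translates of $K$
with density at most
\[
\frac{\vol K}{\vol A}
\left(\ln\left(\frac{\vol A}{\vol D}\right) + 1\right).
\]
\end{theorem}

\begin{proof}
After scaling, each of the three sets projects injectively to
$\mathbb{T}^n$, where we now work with Lebesgue measure $\omega$. Put
$\alpha = \vol A$, $\beta = \vol D$ and
$U_Y = \mathbb{T}^n \setminus (Y + A)$, and choose $Y$ as in
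Section~\ref{sec:proof}. The function
$f(x) = \omega(U_Y \cap (x + A))$ has mean
$\int_{U_Y} \omega(v - A)\, d\omega(v) = \alpha\, \omega(U_Y)$. If
$z \notin Y + K$, then $z + D \subseteq U_Y$, because
$A - D \subseteq K$. Since $z + D$ lies in a translate of $A$, the
function $f$ takes a value which is at least $\beta$. So
$f(x) \geq h(\omega(U_Y))$ for some $x$, which contradicts the choice
of $Y$ as before. Hence $Y + K = \mathbb{T}^n$. The lifted covering
has density $|Y| \vol K$, and $|Y|$ is at most \eqref{eq:total}.
\end{proof}

Write $K_{-\delta} = \{x : B(x,\delta) \subseteq K\}$. When
$K_{-\delta} \neq \emptyset$, the choice $A = K_{-\delta/2}$,
$D = B(0,\delta/2)$ gives the sharpening of
\cite[Theorem~1.3]{Naszodi} whose proof is sketched in
\cite[Section~3.3]{RV}.

\end{document}
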